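# A Kesten–Stigum Threshold for the Generalization of Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalization bound of Garg, Jegelka and Jaakkola for graph neural networks (GNNs) is independent of depth when their *percolation complexity* $\mathcal C$ is below $1/d$, where $d$ is the maximum degree. We determine how far this threshold can be raised when node features are independent. First, we prove a depth-free bound for all $\mathcal C<1/\lambda$. Here $\lambda=\sqrt d$ on a Galton–Watson tree with mean offspring $d$, and $\lambda$ is the spectral radius on a Cayley graph. The new range contains networks that are exponentially sensitive to their weights. Second, we show that the threshold cannot be raised further. For every $\mathcal C>1/\lambda$, norm-bounded tanh GNNs of width $r$ and depth $L\gtrsim\log r$ force excess risk $\Omega(\min\{1,r\sqrt{L/m}\})$ on any learner with $m$ examples. This matches our upper bound in $r$, $L$ and $m$.

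## 1 Introduction

A message passing GNN applies the same update at every node and in every layer. Extra layers add no parameters, but they can still add capacity. Garg et al. (2020) measured this effect by the percolation complexity $\mathcal C$, which bounds how much a perturbation grows as it crosses an edge. A node hears from up to $d$ neighbors, so a change in the weights can grow by a factor $\mathcal Cd$ per layer. Their Rademacher bound accordingly has three regimes, determined by the sign of $\mathcal Cd-1$.

In this work, we ask whether generalization really changes at $\mathcal Cd=1$. The factor $d$ is attained when all neighbors are perturbed in the same direction. With independent features, only the *mean* perturbation adds up in this way, while the fluctuations partly cancel. The mean may evolve chaotically, but it is a single vector per layer, and so it is cheap to record.

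**Our contributions.** (1) We prove that generalization is independent of depth whenever $\mathcal C\lambda<1$, where $\lambda$ is the growth rate of fluctuations. This holds for all nonlinearities allowed by Garg et al., all bounded i.i.d. features, and arbitrary labels. On trees the condition is $\mathcal C^2d<1$, which has the form of the Kesten–Stigum bound, and $d$ is now the *mean* number of children.

(2) For every $\mathcal C\lambda>1$, we construct $e^{\Omega(r^2L)}$ well-separated tanh GNNs. They give matching lower bounds on the Rademacher complexity and on the error of every learning algorithm.

(3) It follows that, on a Cayley graph with independent features, the threshold $1/d$ can be improved if and only if the group is nonamenable. On the $d$-regular tree the exact threshold is $1/(2\sqrt{d-1})$.

Section 2 reviews earlier work, and section 3 defines the model. Section 4 gives the upper bounds and section 5 the lower bounds. Complete proofs are in the Supplementary material.

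## 2 Related Work

**Upper bounds.** Garg et al. (2020) extended the covering argument of Chen et al. (2020) from recurrent networks to GNNs. The PAC-Bayesian bound of Liao et al. (2021) contains the same geometric series in $\mathcal Cd$. Ju et al. (2023) replace the degree by the norm of the adjacency matrix, which is again $d$ on a finite $d$-regular graph. None of these bounds is depth-free on regular graphs with $\mathcal Cd>1$.

**Lower bounds.** Ju et al. (2023) prove a lower bound for linear networks on complete graphs with an unbounded loss. Closest to ours are the $\Omega(\text{parameters}\times\text{length})$ bounds for sigmoid recurrent networks of Koiran and Sontag (1998) and Fathollah Pour and Ashtiani (2023). These use unbounded weights and worst-case inputs. We obtain the same order with independent features and with weights arbitrarily close to the threshold.

**Thresholds on trees.** Comparing a squared gain with a branching number goes back to Kesten and Stigum (1966). Baranwal (2026) finds such a dichotomy for the benefit of depth to a fixed classifier in a block model. Our question concerns the capacity of a whole class.

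**Techniques we borrow.** The Cayley case of Lemma 1 is the known spectral bound for factors of i.i.d. processes (Lyons and Nazarov, 2011; Backhausz et al., 2015). Our tree construction tracks the distance between two copies of a system, as is done for spin glasses on trees (Chayes et al., 1986) and random deep networks (Poole et al., 2016). Our Cayley construction uses bit extraction (Bartlett et al., 1998; Koiran and Sontag, 1998). Lemma 5 adapts the finite-difference argument of Leshno et al. (1993).

## 3 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|Y\|_p=(\mathbb E|Y|^p)^{1/p}$.

We use the model of Garg et al. Each node $v$ has a feature $x_v\in\mathbb R^r$ with $|x_v|\le B_x$. Starting from $h_v^0=0$,

$$h_v^\ell=\phi\Big(W_1x_v+W_2\,\rho\big(\textstyle\sum_{u\in N(v)}g(h_u^{\ell-1})\big)\Big).\tag{1}$$

The fixed maps $\phi,\rho,g:\mathbb R^r\to\mathbb R^r$ vanish at $0$ and have Lipschitz constants $C_\phi,C_\rho,C_g$. Every coordinate of $\phi$ is bounded by $b$ in absolute value. A parameter $\theta=(W_1,W_2,\beta)$ is *admissible* if $\|W_1\|\le B_1$, $\|W_2\|\le B_2$ and $|\beta|\le B_\beta$. The prediction at the root $o$ is $f_\theta=\psi(\beta^\top h_o^L)$, where $\psi$ is the logistic function. The percolation complexity is $\mathcal C=C_\phi C_\rho C_gB_2>0$.

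Let $(AY)_v=\sum_{u\in N(v)}Y_u$. We consider two kinds of input.

- **(T)** The graph is a Galton–Watson tree whose offspring number $\xi$ has mean $d>1$ and a finite exponential moment. The set $N(v)$ consists of the children of $v$, and $\lambda=\sqrt d$. Examples are the $d$-ary tree and the Poisson tree.
- **(C)** The graph is an undirected Cayley graph of degree $d$, rooted at the identity. The set $N(v)$ consists of all neighbors of $v$, and $\lambda$ is the norm of $A$ on $\ell^2$.

Kesten (1959) proved that in (C), $\lambda=\lim_k A^{2k}(o,o)^{1/2k}$, and that $\lambda=d$ exactly when the group is amenable. On the $d$-regular tree, $\lambda=2\sqrt{d-1}$. In both models we set

$$\kappa=\mathcal C\lambda .$$

The features are i.i.d. and independent of the graph. The label $y\in\{0,1\}$ has an arbitrary conditional law given the input. For $\gamma\in(0,1]$, the margin loss is $1-(2y-1)(2f_\theta-1)/\gamma$, clipped to $[0,1]$. Given $m$ independent examples and independent uniform signs $\sigma_i$, put

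$$\mathfrak R_m=\mathbb E\sup_\theta\frac1m\sum_{i=1}^m\sigma_i\,\mathrm{loss}_\gamma(\theta;\text{example } i).$$

This is the expectation of the quantity bounded in Proposition 7 of Garg et al. By symmetrization, the population error exceeds the empirical margin loss by at most $2\mathfrak R_m+\sqrt{\log(1/\delta)/2m}$, for all $\theta$, with probability $1-\delta$.

The letters $K$ and $c$ denote large and small positive constants that may change between occurrences. They depend only on the graph model and on $b,B_x,B_1,B_2,B_\beta,C_\phi,C_\rho,C_g$.

## 4 Generalization beyond the percolation threshold

**Proposition 1.** *For all $r\ge2$ and $L,m\ge1$, and all laws of features and labels,*

$$\mathfrak R_m\le\frac{K}{\gamma\sqrt m}\times\begin{cases}r\log r&\text{if }\kappa<1,\\ \sqrt{r^2+rL}\,\log(rL)&\text{if }\kappa=1,\text{ in model (T)},\\ r\sqrt{L+\log r}&\text{for every }\kappa.\end{cases}$$

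**Comparison with the earlier bound.** The table shows the coefficient of $1/(\gamma\sqrt m)$ on the $d$-ary tree, for fixed $d$ and $\mathcal C$ and up to logarithms.

| Range | Garg et al. (any features) | Proposition 1 (i.i.d. features) |
|---|---|---|
| $\mathcal C<1/d$ | $r$ | $r$ |
| $\mathcal C=1/d$ | $rL$ | $r$ |
| $1/d<\mathcal C<1/\sqrt d$ | $r\sqrt{rL}$ | $r$ |
| $\mathcal C=1/\sqrt d$ | $r\sqrt{rL}$ | $r+\sqrt{rL}$ |
| $\mathcal C>1/\sqrt d$ | $r\sqrt{rL}$ | $r\sqrt L$ (tight) |

The third row is not explained by stability. Take a scalar tanh network with $x_v=1$ and $W_2=\mathcal C$. At $W_1=0$, the derivative of $h_o^L$ in $W_1$ is $\sum_{j<L}(\mathcal Cd)^j$.

**Analysis.** Write $M_v^\ell=g(h_v^\ell)$ for the messages, with $M_v^\ell=0$ for $\ell\le0$. Then $|M_v^\ell|\le K\sqrt r$. Let $\Delta_v^\ell=M_v^\ell(\theta)-M_v^\ell(\theta')$.

**Definition 1.** For $0<\epsilon\le1$, the parameters $\theta,\theta'$ are *$(\epsilon,n)$-close* if each of their three components differs by at most $\epsilon$ in norm, and $|\mathbb E\Delta_o^\ell|\le\epsilon$ for $L-n\le\ell<L$.

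This treats the last $n$ mean messages as extra parameters. Once they are fixed, the next lemma replaces $d$ by $\lambda$.

**Lemma 1.** *In both models, $\|(A\Delta^\ell)_o\|_2\le\lambda\|\Delta_o^\ell\|_2+K|\mathbb E\Delta_o^\ell|$.*

Closeness in mean square is not enough for uniform convergence, since the weights may be chosen after seeing the sample. We also need high moments.

**Lemma 2.** *In model (T) with $\kappa\le1$, any $(\epsilon,n)$-close parameters satisfy, for all $p\ge2$,*

$$\|f_\theta-f_{\theta'}\|_p\le e^{K\log^2p}\sqrt r\,\big(\kappa^n\mathbf 1[n<L]+(n+1)\epsilon\big).$$

**Lemma 3.** *In model (C) with $\kappa<1$, any $(\kappa^s,2s)$-close parameters, for an integer $s\ge1$, satisfy $\|f_\theta-f_{\theta'}\|_p\le K\sqrt{pr}\,e^{-cs}$ for all $p\ge2$.*

Proposition 1 follows by chaining over cells of close parameters.

## 5 Limits of generalization for GNNs

In this section $\phi=\tanh$ coordinatewise, $\rho$ and $g$ are the identity, $B_x=B_1=B_\beta=1$, and $B_2=\mathcal C$.

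**Proposition 2.** *Let $\kappa>1$, in either model. For all $r\ge K$ and $L\ge K\log r$, there is a feature law such that the following hold for all $m\ge K$.*

*(a) With the constant label $y=1$, we have $\mathfrak R_m\ge c\min\{1,r\sqrt{L/m}\}$ for every $\gamma\in(0,1]$.*

*(b) For every learning algorithm there is a label law, whose Bayes classifier is an admissible GNN, under which the algorithm has excess classification error at least $c\min\{1,r\sqrt{L/m}\}$ with probability at least $1/2$.*

For a fixed margin, Propositions 1 and 2 agree up to constants whenever $\kappa>1$. Both parts of Proposition 2 come from one packing.

**Proposition 3.** *Under the same conditions, there are a feature law on the ball of radius $1/2$ in $\mathbb R^{r-2}$ and $\mathcal N\ge e^{cr^2L}$ admissible networks of width $r-2$ whose scores $S_a=\beta_a^\top h_o^L$ satisfy*

$$|S_a|\le1,\qquad\|S_a-S_{a'}\|_2\ge c\quad(a\ne a').$$

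### 5.1 From programs to GNNs

The difficulty is that $\kappa$ may be barely above $1$, so one layer has almost no gain to spend on a nonlinear operation. We accumulate gain over $q$ almost linear layers and then spend it at once.

For an even $q\ge2$, let $\Lambda=d^{q/2}$ in model (T) and $\Lambda=A^q(o,o)$ in model (C). Since $\kappa>1$, we have $\mathcal C^q\Lambda\to\infty$. For a positive integer $\nu$ and a number $B\ge10$, define

$$\tau(z)=\sqrt\nu\tanh(z/\sqrt\nu),\qquad \mathcal A(H)=\frac{B}{\mathcal C^{q-1}\Lambda}\,A\,(\tau\circ\mathcal CA)^{q-1}(H/B).$$

The *relay* $\mathcal A$ acts on each coordinate of a field $H=(H_v)$ separately. On a fixed graph, $\mathcal A(H)_o\to(A^qH)_o/\Lambda$ as $\nu\to\infty$, in $C^1$ on bounded sets.

A *program* is a recursion with states $z_v^t,H_v^t$ of dimension at most three, of the form

$$z^0=0,\qquad H_v^t=V\tanh(Wx_v+Pz_v^t),\qquad z^{t+1}=\mathcal A(H^t),$$

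where $\|W\|\le1$ and $\|P\|,\|V\|\le B$. Put $T=\lfloor(L-1)/q\rfloor$.

**Lemma 4.** *If $B^2\le\mathcal C^q\Lambda$, then each coordinate of $H_o^T/B$ is the score of an admissible GNN with at most $3q\nu$ more neurons than the program.*

We build programs from pairs of neurons computing

$$\Gamma(z,u)=\tanh(z+u)-\tanh(z-u)=\frac{2\sinh2u}{\cosh2z+\cosh2u}.$$

**Lemma 5.** *Let $F:\mathbb R\to\mathbb R$ be smooth with compact support, and let $\epsilon>0$. There is a finite sum $\tilde F(z)=\sum_lc_l\Gamma(z+b_l,\eta)$ with $\sum_l(b_l^2+\eta^2)\le\epsilon^2$ such that $|\tilde F-F|\le\epsilon$ and $|\tilde F'-F'|\le\epsilon$ on $\mathbb R$.*

**Gates.** The function $\Gamma$ is odd in $u$. Replacing $\eta$ by $\eta U$, with $U\in\{-1,0,1\}$, therefore gives exactly $U\tilde F(z)$. We store a constant and the controls $U$ in feature coordinates, scaled to have total norm at most $1/4$. For small $\epsilon$, the block of $W$ that feeds all the gates has norm at most $1$.

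**A lookup table.** Let $n=\lfloor r/3\rfloor$ and $\Theta\in[0,1/n]^{n\times n}$, so that $\|\Theta\|\le1$. Reserve $2n$ feature coordinates for an address $(x',x'')=(e_i,Ue_j)/5$. Feed them to the $2n$ neurons $\tanh((\Theta x'\pm x'')/2)$. This block of $W$ has norm at most $1$. A unit output vector gives

$$\frac1{\sqrt{2n}}\sum_{l=1}^n\Gamma\Big(\frac{(\Theta x')_l}2,\frac{x''_l}2\Big)=U\alpha_{ij},\qquad\alpha_{ij}=\frac{\Gamma(\Theta_{ji}/10,\,1/10)}{\sqrt{2n}}.$$

The $n^2$ numbers $\alpha_{ij}$ can be chosen independently in an interval $I_\star\subset[0,1]$. Its length is at least $cn^{-5/2}$, which exceeds $n^{-3}$ for large $n$.

### 5.2 Two constructions

On trees, each node sends a random projection of a bounded curve, evaluated at the relayed signal. The $L^2$ distance between runs with different tables doubles in every round until it reaches a constant. Hence $\Omega(L)$ bits of every table entry affect the output.

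On Cayley graphs, messages revisit nodes, so features are not fresh in each round. Instead, we silence nodes at random. With constant probability the root is the only active node nearby. It then hears its own echo with gain $\mathcal C^qA^q(o,o)$, and uses the echo to extract a bit from the table.

**Role of independence.** Suppose that all nodes of a $d$-regular graph share one random feature vector. The second construction then works with every node active and $\Lambda=d^q$. The conclusions of Proposition 2 follow as soon as $\mathcal Cd>1$. So the improvement in Proposition 1 does require an assumption on the features.

### 5.3 Toward the critical case

Our results locate the threshold and give the exact rate above it for a fixed margin. We do not prove that the first two bounds of Proposition 1 are tight, and our constants deteriorate as $\kappa\to1$. The lower bounds concern prediction at a designated node. The exact rate at $\kappa=1$, and lower bounds for averaged readouts, are not settled here.

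## References

- Á. Backhausz, B. Szegedy, B. Virág (2015). Ramanujan graphings and correlation decay in local algorithms. arXiv:1305.6784.
- A. R. Baranwal (2026). The value of depth in message passing on sparse graphs: a Kesten–Stigum dichotomy. arXiv:2607.16676.
- P. Bartlett, V. Maiorov, R. Meir (1998). Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*.
- J. Chayes, L. Chayes, J. Sethna, D. Thouless (1986). A mean field spin glass with short-range interactions. *Comm. Math. Phys.*
- M. Chen, X. Li, T. Zhao (2020). On generalization bounds of a family of recurrent neural networks. arXiv:1910.12947.
- A. Fathollah Pour, H. Ashtiani (2023). On the role of noise in the sample complexity of learning recurrent neural networks. arXiv:2305.18423.
- V. Garg, S. Jegelka, T. Jaakkola (2020). Generalization and representational limits of graph neural networks. arXiv:2002.06157.
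- H. Ju, D. Li, A. Sharma, H. Zhang (2023). Generalization in graph neural networks: improved PAC-Bayesian bounds on graph diffusion. arXiv:2302.04451.
- H. Kesten (1959). Symmetric random walks on groups. *Trans. Amer. Math. Soc.*
- H. Kesten, B. Stigum (1966). Additional limit theorems for indecomposable multidimensional Galton–Watson processes. *Ann. Math. Statist.*
- P. Koiran, E. Sontag (1998). Vapnik–Chervonenkis dimension of recurrent neural networks. *Discrete Appl. Math.*
- M. Leshno, V. Lin, A. Pinkus, S. Schocken (1993). Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*.
- R. Liao, R. Urtasun, R. Zemel (2021). A PAC-Bayesian approach to generalization bounds for graph neural networks. arXiv:2012.07690.
- R. Lyons, F. Nazarov (2011). Perfect matchings as IID factors on non-amenable groups. *European J. Combin.*
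- B. Poole, S. Lahiri, M. Raghu, J. Sohl-Dickstein, S. Ganguli (2016). Exponential expressivity in deep neural networks through transient chaos. *NeurIPS*.
- M. Talagrand (1993). Regularity of infinitely divisible processes. *Ann. Probab.*

## A Supplementary material

### Proof of Lemma 1

We drop the layer index. In model (T), given $\xi$, the children carry independent copies of $\Delta_o$. Hence

$$\mathbb E|(A\Delta)_o|^2=d\,\mathbb E|\Delta_o|^2+\mathbb E[\xi(\xi-1)]\,|\mathbb E\Delta_o|^2 ,$$

and the claim follows by taking square roots.

In model (C), put $Y_v=\Delta_v-\mathbb E\Delta_o$. Each $Y_v$ has mean zero and depends on finitely many features. Take its orthogonal Hoeffding decomposition $Y_v=\sum_QY_{v,Q}$ over nonempty finite sets $Q$ of nodes. Translation invariance gives $\|Y_{wv,wQ}\|_2=\|Y_{v,Q}\|_2$, so

$$\|Y_o\|_2^2=\sum_w\sum_{Q\ni w}\frac{\|Y_{o,Q}\|_2^2}{|Q|}=\sum_{Q\ni o}\frac1{|Q|}\sum_v\|Y_{v,Q}\|_2^2 .$$

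The same identity holds for $AY$. For each $Q$, applying $A$ multiplies the inner sum by at most $\lambda^2$. Thus $\|(AY)_o\|_2\le\lambda\|Y_o\|_2\le\lambda\|\Delta_o\|_2$. The mean adds at most $d|\mathbb E\Delta_o|$. ∎

### A perturbation inequality

Let $\theta,\theta'$ be $(\epsilon,n)$-close. The Lipschitz assumptions in (1) give

$$|\Delta_v^\ell|\le D_v^\ell:=\mathcal C\,|(A\Delta^{\ell-1})_v|+K\sqrt r\,\epsilon\,(1+|N(v)|),\qquad|f_\theta-f_{\theta'}|\le KD_o^L.\tag{2}$$

If instead one parameter is run on two feature fields $x$ and $\tilde x$, then (2) holds with the last term of $D_v^\ell$ replaced by $K|x_v-\tilde x_v|$.

Put $\delta_p(\ell)=\|D_o^\ell\|_p$. Since messages are bounded by $K\sqrt r$, and $\|\xi\|_p\le Kp$ in model (T), we always have $\delta_p(\ell)\le Kp\sqrt r$. By Lemma 1,

$$\delta_2(\ell)\le\kappa\,\delta_2(\ell-1)+K\sqrt r\,\epsilon\qquad(L-n<\ell\le L).\tag{3}$$

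### Proof of Lemma 2

Let $Y_1,Y_2,\ldots\ge0$ be i.i.d. and independent of $\xi$. The sum of the first $\xi$ terms is at most the largest plus $\xi$ times the second largest. Therefore, with indices at most $\xi$,

$$\sum_iY_i\le\Big(\sum_iY_i^p\Big)^{1/p}+\xi\Big(\sum_{i\ne j}(Y_iY_j)^{p/2}\Big)^{1/p}.$$

The $L^p$ norm of the right side is at most $d^{1/p}\|Y_1\|_p+(\mathbb E\xi^{p+2})^{1/p}\|Y_1\|_{p/2}$. For $p\ge4$ we have $\mathcal Cd^{1/p}\le\kappa d^{-1/4}$ and $(\mathbb E\xi^{p+2})^{1/p}\le Kp$. So (2) gives

$$\delta_p(\ell)\le\kappa d^{-1/4}\delta_p(\ell-1)+Kp\big(\delta_{p/2}(\ell-1)+\sqrt r\,\epsilon\big).\tag{4}$$

Set $a_j=\sqrt r\,(\kappa^j\mathbf 1[n<L]+(j+1)\epsilon)$, and note that $\kappa a_{j-1}+\sqrt r\,\epsilon\le a_j$. We claim that for $p=2,4,8,\ldots$,

$$\delta_p(L-n+j)\le C_pa_j\quad(0\le j\le n),\qquad C_2=K',\quad C_p=K'p\,C_{p/2},$$

where $K'$ is a sufficiently large constant.

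For $j=0$, use $\delta_p\le Kp\sqrt r$ if $n<L$. If $n\ge L$, the incoming messages vanish, so $\delta_p(L-n)\le Kp\sqrt r\,\epsilon$. For $p=2$, the induction on $j$ is (3). For $p\ge4$, induction bounds the right side of (4) by

$$\big(d^{-1/4}C_p+Kp\,(C_{p/2}/\kappa+1)\big)a_j\le C_pa_j,$$

because $d^{-1/4}<1$. Finally $C_p\le e^{K\log^2p}$. Take $j=n$, apply (2), and round a general $p$ up to a power of two. ∎

### Proof of Lemma 3

Fix integers $k\ge0$ and $1\le j\le s$. Let $\mathcal B$ be the ball of radius $k$ around $o$, and let $\bar f_\theta=\mathbb E[f_\theta\mid x_{\mathcal B}]$.

*Distant features.* By (2), changing $x_w$ changes $f_\theta$ by at most $K\sum_i\mathcal C^iA^i(o,w)$. For $w\notin\mathcal B$, only terms with $i>k$ occur. The $\ell^2$ norm of these bounds over $w\notin\mathcal B$ is thus at most $K\sum_{i>k}\kappa^i$. McDiarmid's inequality, applied conditionally on $x_{\mathcal B}$, gives

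$$\|f_\theta-\bar f_\theta\|_p\le K\sqrt p\,\kappa^k.$$

*Nearby features in early layers.* Obtain $\tilde x$ from $x$ by resampling the features in $\mathcal B$. Let $\hat f_\theta$ be the output when layers up to $L-j$ use $\tilde x$ and later layers use $x$. Let $e_\ell$ be the $\ell^2$ distance, over all nodes, between the messages of this run and those of the original run.

By (2), $e_\ell\le\kappa e_{\ell-1}+K|\mathcal B|^{1/2}$ up to layer $L-j$, and $e_\ell\le\kappa e_{\ell-1}$ afterwards. Hence, for every input,

$$|f_\theta-\hat f_\theta|\le K\kappa^j(d+1)^{k/2}.$$

*Changing the parameter.* Apply (3) with $n=2s$ and $\epsilon=\kappa^s$. It gives $\|\Delta_u^{L-j}\|_2\le K\sqrt r\,\kappa^s$ at every node $u$. The field $\tilde x$ is i.i.d. and independent of $x_{\mathcal B}$, so this bound holds for $\tilde x$ conditionally on $x_{\mathcal B}$. Unrolling (2) through the last $j$ layers gives

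$$\mathbb E\big[\,|\hat f_\theta-\hat f_{\theta'}|\;\big|\;x_{\mathcal B}\big]\le\sqrt r\,e^{Kj}\kappa^s .$$

Together, the three estimates yield

$$\|f_\theta-f_{\theta'}\|_p\le K\sqrt p\,\kappa^k+K\kappa^j(d+1)^{k/2}+\sqrt r\,e^{Kj}\kappa^s .$$

Take $j=\lceil c_1s\rceil$ and $k=\lfloor c_2j\rfloor$ for small constants $c_1,c_2>0$. All three terms then decay exponentially in $s$. ∎

### Proof of Proposition 1

The loss is $(2/\gamma)$-Lipschitz in $f_\theta$. By the contraction inequality, it suffices to bound the Rademacher complexity of $\{f_\theta\}$.

Cover the three parameter balls, and also the ball of radius $K\sqrt r$ that contains each mean message. The usual volume bound partitions the admissible parameters into at most

$$\exp\big(K(r^2+r\min\{n,L\})\log(r/\epsilon)\big)$$

cells of pairwise $(\epsilon,n)$-close points. For each $s\ge s_0$, take such a partition with at most $e^{p_s}$ cells, where $p_s\ge2$ and $\epsilon\to0$ as $s\to\infty$. Fix a representative of every cell.

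Given $\theta$ and a large $s_1$, let $\theta_{s_1}$ represent the cell of $\theta$ at level $s_1$. For $s<s_1$, let $\theta_s$ represent the level-$s$ cell of $\theta_{s+1}$. There are at most $e^{p_{s+1}}$ links $f_{\theta_{s+1}}-f_{\theta_s}$, and each joins two points of one level-$s$ cell. On any sample, $f_\theta-f_{\theta_{s_1}}\to0$ uniformly in $\theta$ as $s_1\to\infty$.

Massart's finite class lemma now gives

$$\mathfrak R_m\le\frac K{\gamma\sqrt m}\Big(\sqrt{p_{s_0}}+\sum_{s\ge s_0}\sqrt{p_{s+1}}\,\eta_s\Big),\tag{5}$$

where $\eta_s$ is the expected largest empirical $L^2$ norm of a level-$s$ link. Bound this maximum by the $\ell^p$ norm over links, with $p=p_{s+1}$, and apply Jensen's inequality. This shows that $\eta_s$ is at most $e$ times the largest $L^{p_{s+1}}$ norm of a link.

*Case $\kappa<1$.* Use $(\epsilon,n)=(\kappa^s,2s)$ and $p_s=K(r^2+rs)(s+\log r)$. Lemmas 2 and 3 give $\eta_s\le e^{K\log^2(rs)-cs}$. Take $s_0=\lceil K'\log^2r\rceil$.

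*Case $\kappa=1$, model (T).* Use $(\epsilon,n)=(e^{-s},L)$ and $p_s=K(r^2+rL)(s+\log r)$. Lemma 2 gives $\eta_s\le e^{K\log^2(rLs)-s}$. Take $s_0=\lceil K'\log^2(rL)\rceil$.

*General case.* Use $(\epsilon,n)=(e^{-s},0)$ and $p_s=Kr^2(s+\log r)$. Let $Z_j=(A^j\mathbf 1)_o$, which satisfies $\|Z_j\|_2\le Kd^j$. By (2), all level-$s$ links are bounded pointwise by the single function $K\sqrt r\,e^{-s}\sum_{j\le L}\mathcal C^jZ_j$. Hence $\eta_s\le\sqrt r\,e^{KL-s}$. Take $s_0=\lceil K'(L+\log r)\rceil$.

In each case, a large enough constant $K'$ makes the series in (5) at most $K$. The term $\sqrt{p_{s_0}}$ then gives the stated bound. ∎

### Proof of Lemma 4

Let $E$ be the isometry that repeats each coordinate $\nu$ times and divides by $\sqrt\nu$. Then $\tanh(Ez)=E\tau(z)$.

Divide the neurons into blocks $0,\ldots,q-1$, where block $0$ holds the neurons of the program. Let $W_1$ equal $W$ on block $0$ and vanish elsewhere. The nonzero blocks of $W_2$ are

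$$0\to1:\ \frac{\mathcal C}{B}EV,\qquad k-1\to k:\ \mathcal CI\quad(2\le k<q),\qquad q-1\to0:\ \frac{B}{\mathcal C^{q-1}\Lambda}PE^\top .$$

Each has norm at most $\mathcal C$, and they lie in distinct block rows and block columns. So $\|W_2\|\le\mathcal C$.

Suppose block $0$ equals $\tanh(Wx+Pz^t)$ at layer $\ell$. For $1\le k<q$, block $k$ then equals $E(\tau\circ\mathcal CA)^k(H^t/B)$ at layer $\ell+k$. Consequently block $0$ equals $\tanh(Wx+Pz^{t+1})$ at layer $\ell+q$.

In layers $1,\ldots,q$, block $0$ equals $\tanh(Wx)$. Start the induction at layer $L-qT$, which lies in this range, and take $\beta$ to be a row of $V/B$. ∎

### Proof of Lemma 5

Put $t=\tanh z$, so that $d/dz=(1-t^2)\,d/dt$. For $i\ge1$, the derivative $\tanh^{(i)}z$ is $1-t^2$ times a polynomial in $t$ of degree exactly $i-1$. Also, $F/(1-t^2)$ is a smooth function of $t\in[-1,1]$. By polynomial approximation in $C^1[-1,1]$, some linear combination of $\tanh^{(1)},\ldots,\tanh^{(k+1)}$ is within $\epsilon/2$ of $F$ in $C^1(\mathbb R)$.

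Replace $\tanh^{(i)}$ by the $(i-1)$th forward difference quotient, with step $\eta$, of $\Gamma(\cdot,\eta)/2\eta$. Every derivative of $\tanh$ is bounded, so the error tends to $0$ in $C^1(\mathbb R)$ as $\eta\to0$. The shifts are $b_l=l\eta$ for $0\le l\le k$, and $k$ does not depend on $\eta$. A small $\eta$ meets both requirements. ∎

### Proof of Proposition 3 in model (T)

*Constants.* Let $Z$ be the size of generation $q$. Then $\mathbb EZ=d^q$ and $\mathbb EZ^2\le Kd^{2q}$. By the Paley–Zygmund and Markov inequalities, there is $K_0\ge2$, independent of $q$, with

$$\mathbb P\big(1/2\le Z/d^q\le K_0\big)\ge1/K_0.\tag{6}$$

Set $\omega=256K_0$, and choose an integer $J>3$ with $(J-3)^2\ge1200K_0\omega^2$.

*The curve.* Let $F:\mathbb R\to[0,1]$ be smooth, even, supported in $[-4,4]$ and nonincreasing on $[0,\infty)$, with slope at most $-1/4$ on $[1,3]$. Then $\sum_{k\in\mathbb Z}F(z-k)\le8$.

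If $|z|\le J-2$ and $z'\ge z$, choose an integer $|k|\le J$ with $z-k\in[1,2]$. This gives $F(z-k)-F(z'-k)\ge\frac14\min\{z'-z,1\}$. The case $z'<z$ is symmetric.

Approximate each $F(\cdot-k)$ by a gate $\Phi_k$ from Lemma 5. With enough accuracy, $\Phi=(\Phi_k)_{|k|\le J}$ satisfies $\sum_k|\Phi_k|\le9$ everywhere, and

$$|\Phi(z)-\Phi(z')|\ge\tfrac18\min\{|z-z'|,1\}\qquad\text{whenever }|z|\le J-2.\tag{7}$$

*The program.* Give each node independent uniform signs $U_v,U_{v,k}$ and an independent uniform address $(i_v,j_v)$. Set

$$H_v^t=\sum_{|k|\le J}U_{v,k}\,\Phi_k(\omega z_v^t)+U_v\,\alpha_{i_vj_v}.$$

This fixes $B$, independently of $n$ and $q$. The signs at $v$ are independent of $z_v^t$, so $\mathbb EH_v^t=0$. Also $|H_v^t|\le10$.

Choose $q$ with $\mathcal C^q\Lambda\ge B^2$ and $\Lambda\ge80\omega$. Next, choose finitely many shapes for the first $q$ generations that satisfy the event in (6) and have total probability at least $K_0^{-2}$. Call them *good*.

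Finally, choose $\nu$ so that for every good shape, the error $\omega\mathcal A(H)_o-\omega(A^qH)_o/\Lambda$ has absolute value at most $1$ on $[-10,10]^Z$, and its partial derivatives have absolute value at most $1/(320Z)$ there.

*Distances double.* Run the program on the same input with two tables $\alpha,\alpha'$. Let $\delta_t=\|H_o^t-H_o'^{\,t}\|_2\le20$. Orthogonality of the signs gives

$$\delta_t^2=\mathbb E|\Phi(\omega z_o^t)-\Phi(\omega z_o'^{\,t})|^2+n^{-2}\sum_{i,j}(\alpha_{ij}-\alpha'_{ij})^2.\tag{8}$$

Condition on a good shape. The pairs $(H_u^t,H_u'^{\,t})$ in generation $q$ are independent copies of the unconditioned pair at the root. Summing over this generation, put

$$X=\frac\omega\Lambda\sum_u(H_u^t-H_u'^{\,t}),\qquad Y=\frac\omega\Lambda\sum_uH_u^t,\qquad\chi=\mathbb EX^2\ge\frac{\omega^2\delta_t^2}2 .$$

All summands are centered. Those of $X$ are bounded by $1/4$, and those of $Y$ by $10\omega/\Lambda$. Expanding the products gives

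$$\mathbb EX^4\le3\chi^2+\chi/16,\qquad\mathbb EX^2Y^2\le3\chi Z(10\omega/\Lambda)^2\le\chi(J-3)^2/4 .$$

With $s=1+12\chi$, we have the pointwise inequality

$$\min\{X^2,1\}\,\mathbf 1[|Y|\le J-3]\ \ge\ \frac{X^2}s\Big(1-\frac{X^2}s-\frac{Y^2}{(J-3)^2}\Big).$$

The right side has expectation at least $\chi/(2s)\ge\min\{\chi,1\}/26$. Therefore

$$\big\|\min\{|X|,1\}\,\mathbf 1[|Y|\le J-3]\big\|_2\ge\tfrac18\min\{\omega\delta_t,1\}.$$

By the choice of $\nu$, the event $|Y|\le J-3$ implies $|\omega z_o^{t+1}|\le J-2$. Moreover,

$$\|\omega(z_o^{t+1}-z_o'^{\,t+1})-X\|_2\le\delta_t/320\le\tfrac1{16}\min\{\omega\delta_t,1\}.$$

Use the triangle inequality, then (7) and (8), and average over the good shapes. We obtain

$$\delta_{t+1}\ge\frac{\min\{\omega\delta_t,1\}}{128K_0}=\min\{2\delta_t,\,2/\omega\}.$$

*The packing.* Let each $\alpha_{ij}$ range over a grid in $I_\star$ with spacing $n^{-3}2^{-T/2}$. This gives at least $2^{n^2T/2}$ tables. By (8), distinct tables have $\delta_0\ge n^{-4}2^{-T/2}$. Hence $\delta_T\ge2/\omega$ once $T\ge8\log_2n$, which holds for $L\ge K\log r$.

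Lemma 4 realizes the scores $H_o^T/B\in[-1,1]$. The gates and the table use disjoint neurons and feature coordinates, so $\|W\|\le1$. The features have norm at most $1/2$. The numbers of neurons and of feature coordinates are both at most $2n+K\le r-2$, and we pad with zeros. ∎

### Proof of Proposition 3 in model (C)

*The program.* Choose smooth compactly supported functions $F_1,F_2$ as follows.

- $|F_1|\le6$, with $F_1(0)=0$, $F_1(\pm1)=-6$ and $F_1(\pm2)=6$.
- $0\le F_2\le7$, with $F_2=0$ on $(-\infty,5/4]$ and $F_2=7$ on $[7/4,12]$.

Take gates $\tilde F_1,\tilde F_2$ with error at most $1/8$. A node's feature holds a uniform control $U\in\{0,1\}$, a uniform address $(i,j)$, and numbers $Uw_1,Uw_2\in[-4,4]$ specified below. Each of these two numbers is produced as $100\tanh(\cdot)$ of its own feature coordinate, which has size at most $1/20$. Suppressing the node and round, the program is

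$$H=U\cdot\big(\tilde F_1(z_1)+w_1+\alpha_{ij},\ \ \tilde F_1(z_2)+w_2,\ \ \tilde F_2(z_1+z_2+z_3)\big).$$

This fixes $B$. Choose $q$ with $\mathcal C^q\Lambda\ge B^2$.

*The echo.* Let $\Omega$ be the event that $U_o=1$ and $U_v=0$ for every other node within distance $q$ of $o$. Its probability is a positive constant. On $\Omega$, those other nodes have $H_v^t=0$ in every round. Thus $z_o^{t+1}=R(H_o^t)$ coordinatewise, where $R(h)=\mathcal A(h\mathbf 1_o)_o$.

Since $\Lambda=A^q(o,o)$, we can choose $\nu$ with $|R(h)-h|\le1/8$ on $[-12,12]$. The first two coordinates at the root then follow the scalar recursion

$$\zeta^0=0,\qquad\zeta^{t+1}=R(\tilde F_1(\zeta^t)+w),$$

with $w=w_1+\alpha_{ij}$ and $w=w_2$ respectively.

*Every bit string occurs.* Say that round $t$ shows $0$ if $\zeta^t\in[-2,-1]$, and shows $1$ if $\zeta^t\in[1,2]$. For each binary word $\mathbf s$, of length $t$, we construct a compact interval $I_{\mathbf s}\subset[-3,3]$ with two properties. For $w\in I_{\mathbf s}$, rounds $1,\ldots,t$ show $\mathbf s$. Also, the image of $I_{\mathbf s}$ under $w\mapsto\zeta^{t+1}$ contains $[-2,2]$.

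For the empty word take $[-3,3]$, which works because $|\zeta^1-w|\le1/4$. Given $I_{\mathbf s}$, continuity provides subintervals that $\zeta^{t+1}$ maps exactly onto $[-2,-1]$ and onto $[1,2]$. Each contains a point with $|\zeta^{t+1}|=1$, where $\zeta^{t+2}<-2$. Each also contains a point with $|\zeta^{t+1}|=2$, where $\zeta^{t+2}>2$. These subintervals serve as $I_{\mathbf s0}$ and $I_{\mathbf s1}$.

*Storing bits.* Let $t_0=\lceil\log_2(6n^3)\rceil$. The $2^{t_0}$ intervals for words of length $t_0$ are disjoint, so one has length at most $n^{-3}$. Fix $w_1\in[-4,3]$ so that $w_1+I_\star$ contains it. For each address separately, we can now choose $\alpha_{ij}$ so that the first coordinate shows arbitrary bits $s_{ijk}$ in rounds $t_0<k\le T$.

*Reading one bit.* Each node draws $k$ uniformly from $\{t_0+1,\ldots,T\}$, independently of its control and address. It uses a fixed value $w_2=w_2(k)$ whose word of length $T$ has a single $1$, in round $k$.

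On $\Omega$, the third coordinate at the root starts at $0$. Suppose $|z_3|\le1/4$. If the first two coordinates both show $1$, then $z_1+z_2+z_3\in[7/4,12]$. Otherwise, including in round $0$, the sum is at most $5/4$. The next value of $z_3$ is accordingly within $1/4$ of $7$ or of $0$. Once $|z_3-7|\le1/4$, the sum stays in $[7/4,12]$, so this condition persists. Hence the third coordinate of $H_o^T$ is within $1/8$ of $7s_{ijk}$.

*The packing.* The root's triple $(i,j,k)$ splits $\Omega$ into $n_0=n^2(T-t_0)$ equally likely events. For $L\ge K\log r$ we have $n_0\ge cr^2L$. By the Gilbert–Varshamov bound, there are at least $e^{n_0/8}$ bit arrays with pairwise Hamming distance at least $n_0/4$.

As scores, take the third coordinate of $H_o^T/B$. They lie in $[-1,1]$ on every input and are $c$-separated in $L^2$. The norms and the width are bounded as in model (T). ∎

### Proof of Proposition 2

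Add two feature coordinates to the packing of Proposition 3, each feeding its own neuron with weight $1$. Choose them so that the root's two new neurons equal $1/4$ and $\zeta/4$. Here $\zeta$ is uniform on $[-1,1]$ and independent of the scores. The features still have norm at most $1$. Both $\gamma(S_a+1)/5$ and $(S_a+\zeta)/5$ are now admissible scores, since $\sqrt{17}<5$.

*(a)* Use the scores $\gamma(S_a+1)/5$. With $y=1$, their losses equal $1-\gamma^{-1}\tanh(\gamma(S_a+1)/10)$. Two such losses differ by at least $|S_a-S_{a'}|/11$. They are therefore $c_0$-separated in $L^2$, with $c_0$ independent of $\gamma$.

Keep $\mathcal N'=\min\{\mathcal N,\lfloor e^{mc_0^4/8}\rfloor\}$ of them. By Hoeffding's inequality and a union bound, with probability at least $1/2$ their loss vectors on the sample have pairwise Euclidean distances at least $c_0\sqrt{m/2}$.

We use the Sudakov minoration for random signs (Talagrand, 1993). It states that if $t_1,\ldots,t_{\mathcal N'}\in[-1,1]^m$ have pairwise distances at least $u$, then, for a universal $c>0$,

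$$\mathbb E\max_a\langle\sigma,t_a\rangle\ge c\min\{u\sqrt{\log\mathcal N'},\,u^2\}.$$

On all other samples, the empirical Rademacher complexity is nonnegative. Hence $\mathfrak R_m\ge c\min\{1,\sqrt{\log\mathcal N/m}\}$ for $m\ge K$, which proves (a).

*(b)* Let $\epsilon=\min\{1,\sqrt{\log\mathcal N/m}\}$, and define label law $a$ by

$$\mathbb P_a(y=1\mid\text{input})=\tfrac12+\tfrac\epsilon8(S_a+\zeta)\in[\tfrac14,\tfrac34].$$

Its Bayes classifier is the admissible GNN with score $(S_a+\zeta)/5$.

When $-\zeta$ lies strictly between $S_a$ and $S_{a'}$, any classifier disagrees with one of the two Bayes classifiers. Integrating over $\zeta$, its excess errors under the two laws sum to at least

$$\frac\epsilon4\cdot\frac12\cdot\frac{\mathbb E(S_a-S_{a'})^2}4\ge2c_1\epsilon$$

for a constant $c_1>0$. So a classifier can have excess error below $c_1\epsilon$ under at most one of the laws.

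The Kullback–Leibler divergence between any two laws is at most $\epsilon^2/3$ per example. Draw $a$ uniformly. By Fano's inequality, any algorithm has excess error at least $c_1\epsilon$ with probability at least

$$1-\frac{m\epsilon^2/3+\log2}{\log\mathcal N}\ge\frac12 .$$

The same therefore holds for some fixed $a$. Since $\log\mathcal N\ge cr^2L$, this proves (b). ∎
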